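\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short local convergence proof for the inexact Newton-like
conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of
Gon\c calves and Oliveira on the local convergence of the inexact Newton-like
conditional gradient method under a majorant condition. The proof follows one
scalar quantity through an iteration. The majorant condition bounds this
quantity directly, and the inexact linear solve and the inexact projection each
multiply the bound by one factor. The resulting inequality gives every assertion
of the theorem, with the original convergence radius and with twice the original
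projection tolerance.
\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; inexact Newton-like
method; conditional gradient method; majorant condition; local convergence.

\section{Introduction}

Given a continuously differentiable map $F:\Omega\to\mathbb{R}^n$ on an open set
$\Omega\subset\mathbb{R}^n$ and a nonempty compact convex set $C\subset\Omega$,
we are concerned with the problem
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C.
\end{equation}
Gon\c calves and Melo \cite{GM} solved \eqref{eq:p} by following each Newton step
with an approximate projection onto $C$, computed by the conditional gradient
(CondG) method of Frank and Wolfe \cite{FW}. Gon\c calves and Oliveira \cite{GO}
then admitted approximate Jacobians and inexact linear solves, controlled as in
Morini \cite{Morini}. Their main result, \cite[Theorem~1]{GO}, gives a convergence
radius and convergence rates for this inexact Newton-like conditional gradient
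(INL-CondG) method.

The proof in \cite{GO} begins with a study of the Newton iteration map of the
majorant function. It takes three estimates from Ferreira and Gon\c calves
\cite[Lemmas~10--12]{FG}, for the inverse Jacobian, the linearization error and
the Newton step, and it takes from \cite[Lemma~4]{GM} a comparison of two runs of
the CondG procedure. The new error is split into five terms, which are estimated
with these tools and then recombined. Convergence follows by excluding a positive
limit of the errors. Later work on inexact projections includes \cite{OF}, which
uses exact (generalized) Jacobians, and \cite{GGO}, which treats
Levenberg--Marquardt steps. Neither covers \cite[Theorem~1]{GO}, and we know of no
other proof of that theorem.

The goal of this work is a simpler proof. Its starting point is that the
contraction factor of \cite{GO} is, apart from an additive constant, a product;
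see \eqref{eq:q}. We obtain this product one factor at a time. With
$e=x_k-x_*$ the current error, we measure a vector $w$ by
\[
\ell(w)=\|e\|+\|w-e\|,
\]
the length of the broken line from $0$ to $w$ through $e$. For the Newton
correction, the majorant condition gives at once $\ell\le f/f'$, where $f$ is the
majorant function. The residual multiplies this bound by $1+\vartheta$, and the
projection multiplies it by $1+\sqrt{\theta_k}$. Since $\ell$ controls both the
length of a step and its error, these need no separate estimates, and the
approximate Jacobian enters only once, at the end. We thereby dispense with the
five-term expansion, the study of the scalar Newton map and the comparison of two
CondG runs, and one inequality takes the place of the three estimates from
\cite{FG}. No result of the papers above is invoked in the proof. The ideas that
we borrow are identified in Remark~\ref{rem:credit}.

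Subsection~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} recalls
the method and states the theorem, and Section~\ref{sec:proof} contains the proof.
A few remarks close the paper.

\subsection{Notation and standing assumptions}\label{sec:notation}

Throughout, $F$, $\Omega$ and $C$ are as in \eqref{eq:p}, and $x_*\in C$ is a zero
of $F$ at which the Jacobian $F'(x_*)$ is invertible. We write
$\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{R}^n$, and
$\|\cdot\|$ both for its norm and for the induced operator norm. The symbol
$B(a,\delta)$ stands for an open ball, and
$\operatorname{cond}(T)=\|T^{-1}\|\|T\|$. Results of \cite{GO} are numbered as in
its arXiv version of May 2017.

\section{The method and its local convergence theorem}\label{sec:method}

This section recalls the algorithm of \cite{GO} and states the result to be proved
in Section~\ref{sec:proof}.

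\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf INL-CondG method}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and tolerances $\theta_0,\theta_1,\ldots\ge0$.
Start with $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. If not, select an invertible matrix $M_k$
approximating $F'(x_k)$, and find vectors $s_k$, $r_k$, $y_k$ with
\begin{equation}\label{eq:step}
M_ks_k=-F(x_k)+r_k,\qquad y_k=x_k+s_k.
\end{equation}
\item[Step 2.] Put $x_{k+1}=\mathrm{CondG}(y_k,x_k,\theta_k\|s_k\|^2)$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{minipage}}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Procedure} $\mathrm{CondG}(y,x,\varepsilon)$
\begin{description}
\item[P0.] Start with $z_1=x$ and $j=1$.
\item[P1.] Find a minimizer $u_j$ of $u\mapsto\langle z_j-y,u-z_j\rangle$ on $C$,
and call the minimum value $g_j$.
\item[P2.] Return $z_j$ if $g_j\ge-\varepsilon$. If not, put
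\[
\alpha_j=\min\{1,-g_j/\|u_j-z_j\|^2\},\qquad z_{j+1}=z_j+\alpha_j(u_j-z_j).
\]
\item[P3.] Increase $j$ by one and return to P1.
\end{description}
\end{minipage}}

\medskip
\noindent{\bf Remarks.}
1) Every $z_j$ lies in $C$ by convexity. As $x_*$ is a competitor in P1, the test
in P2 yields
\begin{equation}\label{eq:test}
x_{k+1}\in C,\qquad
\langle x_{k+1}-y_k,\,x_{k+1}-x_*\rangle\le\theta_k\|s_k\|^2 .
\end{equation}
We use nothing else about the procedure.
2) As in \cite{GO}, the theorem concerns iterates generated by the method, so each
call of the procedure is understood to return a point. This is automatic for
$\varepsilon>0$, because each update lowers $\|z_j-y\|^2$ by at least
$-\alpha_jg_j\ge\varepsilon\min\{1,\varepsilon/(\operatorname{diam}C)^2\}$.
3) If the method stops in Step~1, then $\{x_k\}$ is finite. Convergence then means
that its last term is $x_*$, the estimates refer to the iterations performed, and
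the statement about the limit superior is void.

\begin{theorem}\label{th:main}
Let $0<R\le\infty$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Let
$f:[0,R)\to\mathbb{R}$ be continuously differentiable, with
\begin{equation}\label{eq:maj}
\left\|F'(x_*)^{-1}\left[F'(x)-F'(x_*+\tau(x-x_*))\right]\right\|
\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
whenever $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$, and with
\begin{itemize}
\item[{\bf h1.}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ strictly increasing.
\end{itemize}
Fix constants satisfying
\[
0\le\vartheta<1,\qquad 0\le\omega_2<\omega_1,\qquad
\omega_1\vartheta+\omega_2<1,\qquad
0\le\lambda<\frac{1-\omega_2-\omega_1\vartheta}{\omega_1(1+\vartheta)},
\]
and put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$. Let $\rho$ be the supremum of those
$\delta\in(0,\nu)$ for which
\begin{equation}\label{eq:rho}
\omega_1(1+\vartheta)(1+\lambda)\left(\frac{f(t)}{tf'(t)}-1\right)
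+\omega_1[(1+\vartheta)\lambda+\vartheta]+\omega_2<1
\quad\text{for all }t\in(0,\delta),
\end{equation}
and put $\sigma:=\min\{\kappa,\rho\}$. Then $\sigma>0$. Consider a run of the
INL-CondG method with $x_0\in C\cap B(x_*,\sigma)\setminus\{x_*\}$ and
$\{\theta_k\}\subset[0,\lambda^2]$, in which every iteration satisfies
\begin{equation}\label{eq:M}
\|M_k^{-1}F'(x_k)\|\le\omega_1,\qquad\|M_k^{-1}F'(x_k)-I\|\le\omega_2
\end{equation}
and, for some invertible matrix $P_k$ and some number $\eta_k$,
\begin{equation}\label{eq:r}
\|P_kr_k\|\le\eta_k\|P_kF(x_k)\|,\qquad
0\le\eta_k\operatorname{cond}(P_kF'(x_k))\le\vartheta .
\end{equation}
Then $\{x_k\}$ stays in $C\cap B(x_*,\sigma)$ and converges to $x_*$. With
$t_k:=\|x_k-x_*\|$ and $\tilde\theta:=\limsup_k\theta_k$, there is a constant
$\bar q\in[0,1)$ such that
\begin{equation}\label{eq:lin}
t_{k+1}\le\bar q\,t_k<t_k\quad(k\ge0),\qquad
\limsup_{k\to\infty}\frac{t_{k+1}}{t_k}
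\le\omega_1\Big[(1+\vartheta)\sqrt{\tilde\theta}+\vartheta\Big]+\omega_2 .
\end{equation}
If moreover, for some $0<p\le1$,
\begin{itemize}
\item[{\bf h3.}] $t\mapsto[f(t)/f'(t)-t]/t^{p+1}$ is strictly increasing on
$(0,\nu)$,
\end{itemize}
then, for every $k\ge0$,
\begin{equation}\label{eq:order}
t_{k+1}\le\omega_1(1+\vartheta)(1+\lambda)
\left(\frac{f(t_0)}{f'(t_0)}-t_0\right)\left(\frac{t_k}{t_0}\right)^{p+1}
+\big(\omega_1[(1+\vartheta)\lambda+\vartheta]+\omega_2\big)t_k .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains \cite[Theorem~1]{GO}. That theorem has the same
radius $\sigma$ and the same estimate \eqref{eq:order}. It assumes the stronger
bound $\theta_k\le\lambda^2/2$, and it states \eqref{eq:lin} without $\bar q$ and
with $\sqrt{2\tilde\theta}$ in place of $\sqrt{\tilde\theta}$. The H\"older and
Smale cases \cite[Corollaries~2 and~3]{GO} follow as they do there, from
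$f(t)=Kt^{p+1}/(p+1)-t$ and $f(t)=t/(1-\gamma t)-2t$.
\end{remark}

\begin{remark}
The interval $[0,\lambda^2]$ cannot be replaced by $[0,c\lambda^2]$ for any
constant $c>1$. Take $F(x)=x$ on $\mathbb{R}$, $C=[0,1]$, $f(t)=t^2/2-t$, $M_k=1$
and $r_k=0$, with $\omega_1=1$, $\omega_2=\vartheta=0$, $\lambda=c^{-1/2}$ and
$\theta_k=c\lambda^2=1$. For any $x_0\in(0,1]$ we get $y_0=0$ and
$g_1=-x_0^2=-\theta_0s_0^2$. The procedure returns $x_0$, and the iterates never
move.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

In this section we estimate a single iteration and then deduce the theorem. The
hypotheses of Theorem~\ref{th:main} are in force, and {\bf h3} is used only for
\eqref{eq:order}.

Put $G:=F'(x_*)^{-1}F$. By {\bf h1} and {\bf h2}, we have $\nu>0$ and $f'<0$ on
$[0,\nu)$. Since $\sigma\le\min\{\kappa,\nu\}$, the case $\tau=0$ of
\eqref{eq:maj} gives
\begin{equation}\label{eq:near}
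\|I-G'(x)\|\le1+f'(\|x-x_*\|)<1,\qquad x\in B(x_*,\sigma).
\end{equation}
On this ball, therefore, $G'(x)$ has trivial kernel and $F'(x)$ is invertible.
Also, the mean value inequality gives $\|x-x_*-G(x)\|<\|x-x_*\|$ for $x\ne x_*$,
so $x_*$ is the only point of the ball at which the method can stop.

\begin{lemma}\label{lem:step}
If $0<t_k<\sigma$, then
\begin{equation}\label{eq:key}
t_{k+1}\le\omega_1(1+\sqrt{\theta_k})(1+\vartheta)\frac{f(t_k)}{f'(t_k)}
-(\omega_1-\omega_2)t_k .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $k$, write $x_+$, $t_+$ for $x_{k+1}$, $t_{k+1}$, and set
\[
e=x-x_*,\qquad d=F'(x)^{-1}F(x),\qquad v=F'(x)^{-1}(F(x)-r),\qquad
\ell(w)=t+\|w-e\|.
\]
Note that $\|w\|\le\ell(w)$ for every $w$. We bound $\ell(d)$, $\ell(v)$ and $t_+$
in turn.

\smallskip
\emph{The Newton correction.} Since
$G'(x)d=G(x)=\int_0^1G'(x_*+\tau e)e\,d\tau$, we have
\[
e-d=(I-G'(x))(e-d)+\int_0^1[G'(x)-G'(x_*+\tau e)]e\,d\tau .
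\]
By \eqref{eq:near}, \eqref{eq:maj} and $\int_0^1f'(\tau t)t\,d\tau=f(t)$, it
follows that
\[
\|e-d\|\le(1+f'(t))\|e-d\|+tf'(t)-f(t).
\]
This says that $f(t)\le f'(t)\ell(d)$. Dividing by $f'(t)<0$, we get
\begin{equation}\label{eq:one}
\ell(d)\le f(t)/f'(t).
\end{equation}

\emph{The residual.} By \eqref{eq:r},
$\|v-d\|=\|(PF'(x))^{-1}Pr\|\le\eta\|(PF'(x))^{-1}\|\,\|PF'(x)d\|
\le\vartheta\|d\|$. Hence
\begin{equation}\label{eq:two}
\ell(v)\le\ell(d)+\vartheta\|d\|\le(1+\vartheta)\ell(d).
\end{equation}

\emph{The projection.} By \eqref{eq:test} and the Cauchy--Schwarz inequality,
\[
t_+\big(t_+-\|y-x_*\|\big)\le\langle x_+-y,\,x_+-x_*\rangle\le\theta\|s\|^2 .
\]
Thus the smaller factor on the left cannot exceed $\sqrt\theta\|s\|$, that is,
\begin{equation}\label{eq:proj}
t_+\le\|y-x_*\|+\sqrt\theta\,\|s\|.
\end{equation}
With $A=M^{-1}F'(x)$, equation \eqref{eq:step} reads $s=-Av$ and
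$y-x_*=(I-A)e+A(e-v)$. So \eqref{eq:proj} and \eqref{eq:M} give
\[
t_+\le\omega_2t+\omega_1\|e-v\|+\omega_1\sqrt\theta\,\|v\|
\le\omega_1(1+\sqrt\theta)\,\ell(v)-(\omega_1-\omega_2)t .
\]
Inserting \eqref{eq:two} and then \eqref{eq:one} proves \eqref{eq:key}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Let $\varphi(t)=f(t)/(tf'(t))$ for $0<t<\nu$, and let $\varphi(0)=1$. By {\bf h1},
$\varphi$ is continuous on $[0,\nu)$. For $\mu\ge0$ define
\begin{equation}\label{eq:q}
\begin{split}
q(t,\mu)&:=\omega_1(1+\mu)(1+\vartheta)\varphi(t)-(\omega_1-\omega_2)\\
&\phantom{:}=\omega_1(1+\vartheta)(1+\mu)(\varphi(t)-1)
+\omega_1[(1+\vartheta)\mu+\vartheta]+\omega_2 .
\end{split}
\end{equation}
The left side of \eqref{eq:rho} is $q(t,\lambda)$, and the upper bound on
$\lambda$ says that $q(0,\lambda)<1$. Hence $\rho>0$ and $q(\cdot,\lambda)<1$ on
$[0,\rho)$. As $\Omega$ is open, $\sigma>0$ as well. Since $t_0<\rho$, continuity
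gives
\[
\bar q:=\max_{0\le t\le t_0}q(t,\lambda)\in[0,1).
\]
If $0<t_k\le t_0$, then Lemma~\ref{lem:step}, together with
$\sqrt{\theta_k}\le\lambda$ and $\varphi(t_k)\ge1$ (see \eqref{eq:one}), yields
\begin{equation}\label{eq:chain}
t_{k+1}\le q(t_k,\sqrt{\theta_k})\,t_k\le q(t_k,\lambda)\,t_k\le\bar q\,t_k .
\end{equation}
By induction, \eqref{eq:chain} holds at every iteration. So the iterates stay in
$C\cap B(x_*,\sigma)$, converge to $x_*$ and satisfy the first part of
\eqref{eq:lin}. If there are infinitely many, then $\varphi(t_k)\to1$, and the
first inequality of \eqref{eq:chain} gives
$\limsup_kt_{k+1}/t_k\le q\big(0,\sqrt{\tilde\theta}\big)$. This is the second
part of \eqref{eq:lin}. Finally, {\bf h3} and $t_k\le t_0$ imply
\[
(\varphi(t_k)-1)t_k=\frac{f(t_k)}{f'(t_k)}-t_k
\le\left(\frac{f(t_0)}{f'(t_0)}-t_0\right)\left(\frac{t_k}{t_0}\right)^{p+1}.
\]
By the second line of \eqref{eq:q}, this turns $t_{k+1}\le q(t_k,\lambda)t_k$ into
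\eqref{eq:order}.
\end{proof}

\begin{remark}\label{rem:credit}
Several ingredients above are known. The derivation of \eqref{eq:one} merges the
usual integral estimate of the linearization error \cite[Lemma~11]{FG} with the
absorption argument behind Banach's perturbation bound. The inequality
$\|v-d\|\le\vartheta\|d\|$ is the affine invariant residual condition of Ypma
\cite{Ypma}, and its deduction from \eqref{eq:r} is standard
\cite{Morini,FG,GO}. Inequality \eqref{eq:proj} is a case of
\cite[Proposition~1]{GGO}, proved there through the exact projection and its
nonexpansiveness. The doubled tolerance is due to this inequality alone.
Collecting relative errors as factors $1+\delta$ is customary in rounding error
analysis \cite{Higham}.

The closest precedent for $\ell$ that we know is the bound
$\|s_k\|\le\|x_k-x_*\|+\|y_k-x_*\|$, used for exact Jacobians in the proof of
\cite[Theorem~2]{OF}. For general $M_k$, that bound adds
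$\sqrt{\theta_k}\,(1+\omega_2-\omega_1)t_k$ to the right side of \eqref{eq:key},
which is a loss whenever $\omega_1<1+\omega_2$ and $\theta_k>0$. Our contribution
is to form the broken line before $M_k^{-1}F'(x_k)$ is applied, and to use its
length for all three estimates.
\end{remark}

\section*{Final remarks}

We derived the whole local convergence theorem for the INL-CondG method from the
single inequality \eqref{eq:key}. The argument never uses strict monotonicity, so
``nondecreasing'' suffices in {\bf h2} and {\bf h3}. The set $C$ and the CondG
procedure enter only through \eqref{eq:test}. Theorem~\ref{th:main} therefore
holds for any inner solver that guarantees \eqref{eq:test}, including the exact
projection onto a closed convex set that need not be bounded.

\end{document}
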